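\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newenvironment{dem}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathrm{N}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Normal cones to almost all sublevel sets of quasi-convex suprema: the critical dimension is seven}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the normal cone to the sublevel sets of a supremum of smooth quasi-convex functions can be computed from the active functions at the nominal point alone. The index set is any compact space, and the data are only upper semicontinuous in the index. In dimension at most six, the active gradients generate the normal cone at every point of almost every level. In dimension seven this can fail at all the levels of an interval, even for cubic polynomials. In dimension $n\geq7$, the points of failure in almost every level form a set of Hausdorff dimension at most $n-7$, and this bound is attained. An explicit formula with derivatives up to order $2\lfloor (n+1)/4\rfloor-1$ then holds at every point of almost every level, and no lower order suffices. Necessary and sufficient optimality conditions for programs with infinitely many quasi-convex constraints follow.
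\end{abstract}

\section{Introduction}

Multiplier rules in constrained optimization are statements about normal cones. Consider a system of constraints $f_t(x)\leq c$, $t\in T$, where the functions $f_t:\R^n\to\R$ are smooth and quasi-convex. Its feasible set is the convex sublevel set $[f\leq c]$ of the supremum function
\[
f:=\sup_{t\in T}f_t .
\]
The Karush--Kuhn--Tucker (KKT) conditions hold at a feasible point $x$ for all differentiable objectives minimized there exactly when
\begin{equation}
\Nc_{[f\leq c]}(x)=\cone\{\nabla f_t(x):t\in T,\ f_t(x)=c\}.\label{basic}
\end{equation}
For finite $T$, this follows from Slater's condition if no active gradient vanishes \cite{AE}. The function $x\mapsto x^3$ shows that the last proviso is needed.

Formulas that require no qualification involve more than the active gradients. In the convex case they use subgradients at nearby points \cite{CT} or approximate subgradients \cite{HS}. Caro, Correa and Hantoute \cite{CCH} treat both convex and quasi-convex suprema. Their convex formula is an equality at the nominal point. Their quasi-convex subgradient formula \cite[Theorem 13]{CCH} is an inclusion, and it uses Fr\'echet subgradients of the data at nearby points. This contrast raises the question of whether nearby points are needed at a typical level $c$, or only at exceptional ones.

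For a countable family of $C^\infty$ functions, Sard's theorem shows that no active gradient vanishes at almost every level. Genericity theorems of this kind are known for finite systems \cite{SR,BHP}, for countable compact index sets \cite{BDD}, and for families that depend smoothly on a finite-dimensional index \cite{BDDR}. All of them use some structure of the index set. Without such structure, one only knows that a vanishing active gradient makes $x$ a proximal critical point of $f$. The corresponding values form a null set when $n=2$, but need not do so for general suprema when $n=3$; see \cite[Theorem 1.7 and Remark 1.10]{AFG}. For quasi-convex data, the argument of \cite[Lemma 3.1]{AFG} reaches $n=3$.

In this paper we answer the question in every dimension, for any compact index set and with no regularity in $t$ beyond upper semicontinuity. For data of class $C^4$, we prove that
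\[
\dim_H\{x:f(x)=c\text{ and (\ref{basic}) fails at }x\}\leq n-7\quad\text{for almost every }c,
\]
and that this set is empty for almost every $c$ when $n\leq6$. For each $n\geq7$, we construct a compact family of quasi-convex cubic polynomials for which the set contains an affine subspace of dimension $n-7$, for every $c\in[0,1]$. Thus additional smoothness does not help.

Nearby points can nevertheless be avoided in all dimensions. Let $\nabla^{[k]}f_t(x)$ be the first nonzero vector in the list
\[
\nabla f_t(x),\quad\nabla\Delta f_t(x),\quad\dots,\quad\nabla\Delta^{k-1}f_t(x),
\]
where $\Delta$ is the Laplacian. We show that (\ref{basic}), with $\nabla^{[k]}$ in place of $\nabla$, holds at every point of almost every level for all smooth families if and only if $n\leq4k+2$. For larger $n$, the set where it fails has codimension at least $4k+3$ at almost every level, and this is sharp. These statements are Theorems \ref{main} and \ref{sharp}.

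The number seven has the following origin. At a critical point that is not a minimizer, the first Taylor term that a quasi-convex function can have is the cube of a linear form. We show that such points of the active functions, however many functions there are, can be covered almost as efficiently as a single smooth convex hypersurface. A piece of this hypersurface of diameter $\rho$ has height $\rho^2$, so the values on it spread over an interval of length $\rho^6$. The total length $\rho^{-(n-1)}\rho^6$ tends to zero exactly when $n\leq6$.

Section \ref{sec2} fixes the notation and collects three elementary lemmas. Section \ref{sec3} contains the covering estimates. The normal cone formulas and the optimality conditions are proved in Section \ref{sec4}, and their sharpness in Section \ref{sec5}. Section \ref{sec6} summarizes the results.

\section{Notation and preliminaries\label{sec2}}

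We work in $\R^n$, with Euclidean norm $|\cdot|$, closed unit ball $B$ and zero vector $\theta$. The set of finite nonnegative combinations of elements of $A$ is $\cone A$; no closure is taken. The normal cone to a convex set $A$ at $x\in A$ is
\[
\Nc_A(x):=\{x^*:\langle x^*,y-x\rangle\leq0\text{ for all }y\in A\}.
\]
We write $\dim_H$ for Hausdorff dimension, and agree that $\dim_HA\leq s$ with $s<0$ means $A=\emptyset$. For odd $m$, the symbol $h^{1/m}$ denotes the real $m$-th root of $h\in\R$. It satisfies
\begin{equation}
|h_1^{1/m}-h_2^{1/m}|\leq2|h_1-h_2|^{1/m}.\label{root}
\end{equation}

For $g:\R^n\to\R$, the sets $[g\leq c]$, $[g<c]$ and $[g=c]$ have their usual meaning. The function $g$ is quasi-convex if
\[
g(\lambda x+(1-\lambda)y)\leq\max\{g(x),g(y)\}\quad\text{for all }x,y\text{ and }\lambda\in[0,1].
\]
This property is preserved by suprema and by pointwise limits. A function $g$ of class $C^m$ has \emph{order $m$} at $x$ if $D^ig(x)=0$ for $1\leq i<m$ and $D^mg(x)\neq0$. For $k\in\{1,2,\dots,\infty\}$ and $g$ of class $C^{2k-1}$, we let $\nabla^{[k]}g(x)$ be the first nonzero vector among $\nabla\Delta^jg(x)$, $0\leq j<k$, and $\theta$ if there is none. In particular, $\nabla^{[1]}=\nabla$.

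Our standing assumption on the family $\{f_t,\ t\in T\}$ is the following.
\begin{itemize}
\item[(H)] $T$ is a nonempty compact space, each $f_t$ is real-valued, continuous and quasi-convex, and $t\mapsto f_t(y)$ is upper semicontinuous for every $y$.
\end{itemize}
Under (H), the function $f:=\sup_{t\in T}f_t$ is finite, and the active set
\[
T(x):=\{t\in T:f_t(x)=f(x)\}
\]
is nonempty and closed.

\begin{lem}\label{cont}
Under \textup{(H)}, the function $f$ is continuous on $\R^n$.
\end{lem}

\begin{dem}
Being a supremum of continuous functions, $f$ is lower semicontinuous. Let $f(x)<c$. For each $t$, choose a cube $Q_t$ centered at $x$ such that $f_t<c$ at its vertices. The same inequalities hold for $f_s$ when $s$ is near $t$, and then $f_s<c$ on $Q_t$ by quasi-convexity. Finitely many of these neighborhoods cover $T$, so $f\leq c$ near $x$.
\end{dem}

The next lemma describes the leading Taylor term of a quasi-convex function. The fact that quasi-convex polynomials of odd degree depend on one linear form is known; see \cite{AOPT}.

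\begin{lem}\label{lead}
Let $g$ be quasi-convex and of class $C^m$. Assume that $g$ has order $m$ at $x$ and that $g(x)>\inf g$. Then $m$ is odd, and there is $u\neq\theta$ such that
\begin{equation}
g(x+v)=g(x)+\langle u,v\rangle^m+o(|v|^m).\label{taylor}
\end{equation}
Moreover, $\nabla\Delta^{(m-1)/2}g(x)=m!\,|u|^{m-1}u$, and for all $v\in\R^n$,
\begin{equation}
g(x+v)\leq g(x)\ \Rightarrow\ \langle u,v\rangle\leq0,\qquad
g(x+v)<g(x)\ \Rightarrow\ \langle u,v\rangle<0.\label{half}
\end{equation}
\end{lem}

\begin{dem}
The limit $P(v):=\lim_{\lambda\downarrow0}\lambda^{-m}(g(x+\lambda v)-g(x))$ is a nonzero quasi-convex homogeneous polynomial of degree $m$. By quasi-convexity of $g$, the inequality $g(x+v)\leq g(x)$ implies $P(v)\leq0$. Hence $P\leq0$ on the nonempty open set $[g<g(x)]-x$. If $m$ were even, we would have $P(v)=\max\{P(v),P(-v)\}\geq P(\theta)=0$, and $P$ would vanish on that open set. So $m$ is odd.

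The closed convex set $[P\leq1]$ is a neighborhood of $\theta$, and its complement $-[P<-1]$ is nonempty and convex. By separation, $[P\leq1]=\{v:\langle u,v\rangle\leq1\}$ for some $u\neq\theta$. Homogeneity and oddness give $P=\langle u,\cdot\rangle^m$. This proves (\ref{taylor}), the formula for $\nabla\Delta^{(m-1)/2}g(x)$, and the first implication in (\ref{half}). The second one follows because $[g<g(x)]$ is open.
\end{dem}

Given $f:\R^n\to\R$ and $d,p>0$, we say that a set $A\subset\R^n$ is of \emph{type $(d,p)$} if there is $C>0$ with the following property: for every $\rho\in(0,1]$, the set $A$ is a union of at most $C\rho^{-d}$ sets $A_i$ with
\[
\diam A_i\leq C\rho\quad\text{and}\quad\diam f(A_i)\leq C\rho^p.
\]
No measurability is assumed. The last lemma of this section is the slicing argument customary in Dubovitski\u{\i}-type theorems (see, e.g., \cite{FKR}).

\begin{lem}\label{slice}
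If $A$ is a countable union of sets of type $(d,p)$, then $\dim_Hf(A)\leq d/p$, and
\[
\dim_H(A\cap[f=c])\leq d-p\quad\text{for almost every }c\in\R.
\]
\end{lem}

\begin{dem}
We may assume that $A$ is of type $(d,p)$. The first assertion is immediate. For $\rho=2^{-j}$, enclose each $f(A_i)$ in an interval of length $C2^{-jp}$, and let $\nu_j(c)$ count the intervals that contain $c$. Then $\int\nu_j\leq C^22^{j(d-p)}$, so the series $\sum_{j\geq1}j^{-2}2^{-j(d-p)}\nu_j(c)$ converges for almost every $c$. For such $c$ and all large $j$, the set $A\cap[f=c]$ is covered by $\nu_j(c)\leq j^22^{j(d-p)}$ sets of diameter at most $C2^{-j}$. This gives the dimension bound if $d\geq p$. If $d<p$, the integer $\nu_j(c)$ is eventually zero, and the set is empty.
\end{dem}

\section{Degenerate points of quasi-convex suprema\label{sec3}}

In this section we estimate the set of points where $f$ is touched from below by a smooth quasi-convex function with vanishing gradient. The touching function may change from point to point.

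The expansion (\ref{taylor}) says little when $v$ is almost orthogonal to $u$, because the remainder can then dominate. These are the directions that matter here. The following lemma shows that quasi-convexity controls them, with the sharp constant.

\begin{lem}\label{ridge}
Let $m\geq3$ be odd, and let $g$ be a quasi-convex function of class $C^m$ with $g(v)=\langle u,v\rangle^m+o(|v|^m)$, where $u\neq\theta$. For every $\varepsilon>0$ there is $\delta>0$ such that
\[
\langle u,v\rangle\leq g(v)^{1/m}+\varepsilon|g(v)|^{1/m}\quad\text{whenever }|v|\leq\delta.
\]
\end{lem}

\begin{dem}
Put $w:=u/|u|^2$. Suppose that the inequality fails along a sequence $v_j=z_j+\xi_jw\to\theta$, where $\langle u,z_j\rangle=0$. The numbers $\ell_j:=\max\{|\xi_j|,|g(v_j)|^{1/m}\}$ are positive and tend to zero. Passing to a subsequence, we may assume that
\[
a_j:=\xi_j/\ell_j\to a\quad\text{and}\quad b_j:=g(v_j)^{1/m}/\ell_j\to b.
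\]
Then $a\geq b+\varepsilon|b|$ and $\max\{|a|,|b|\}=1$. Hence $a>b$.

\emph{Step 1: a polynomial limit.} Consider the quasi-convex functions
\[
F_j(s,\xi):=\ell_j^{-m}g(sz_j+\ell_j\xi w),\qquad(s,\xi)\in[0,1]\times\R.
\]
We have $F_j(1,a_j)=b_j^m$, and $F_j(0,\xi)\to\xi^m$ locally uniformly. By (\ref{half}), $F_j(s,\xi)\geq0$ for $\xi\geq0$. For $s<1$, quasi-convexity gives
\begin{equation}
F_j(s,\xi)\leq\max\Big\{b_j^m,\ F_j\Big(0,\frac{\xi-sa_j}{1-s}\Big)\Big\}.\label{upper}
\end{equation}
Since $D^mg$ is continuous, $\partial_\xi^mF_j\to m!$ uniformly on bounded sets. By Taylor's formula,
\[
F_j(s,\xi)=\xi^m+Q_{j,s}(\xi)+o(1)\quad\text{as }j\to\infty,
\]
locally uniformly in $\xi$, where $Q_{j,s}$ is a polynomial of degree less than $m$. For fixed $s<1$, the bounds above show that $(Q_{j,s})_j$ is uniformly bounded on $[0,1]$, so its coefficients are bounded.

Let $S:=\mathbb{Q}\cap[0,1)$. Along a diagonal subsequence, $F_j(s,\cdot)$ converges for each $s\in S$ to a monic polynomial $P_s$ of degree $m$. The function $(s,\xi)\mapsto P_s(\xi)$ satisfies the quasi-convexity inequality at points of $S\times\R$. Using (\ref{upper}) for the last relation, we also have
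\begin{equation}
P_0(\xi)=\xi^m,\qquad P_s(0)\geq0,\qquad P_s(b+s(a-b))\leq b^m.\label{limit}
\end{equation}

\emph{Step 2: the limit near $s=0$.} A quasi-convex function on $\R$ that tends to $-\infty$ at $-\infty$ is nondecreasing. Hence each $P_s$ is an increasing bijection of $\R$. For $y\in\R$, put $\varphi_y(s):=P_s^{-1}(y^m)$. This is increasing in $y$ and, by quasi-convexity, concave in $s\in S$. Moreover, $\varphi_y(0)=y$ and $\varphi_0\leq0$. Therefore the limit
\[
\mu:=\lim_{s\downarrow0}\varphi_0(s)/s\in(-\infty,0]
\]
exists, and $\varphi_0(s)\leq\mu s$ on $S$. For $s\in S\cap(0,1/2)$, set
\[
\lambda=\lambda(s):=2\mu s-\varphi_0(2s)+s^2.
\]
Then $\lambda>0$ and $\lambda=o(s)$ as $s\downarrow0$. By concavity,
\[
\varphi_{3\lambda}(s)\geq\tfrac12\big(3\lambda+\varphi_{3\lambda}(2s)\big)
\geq\tfrac12\big(3\lambda+\varphi_0(2s)\big)\geq\mu s+\lambda.
\]
So $0\leq P_s\leq(3\lambda)^m$ on $[\mu s,\mu s+\lambda]$. The monic polynomial $\eta\mapsto\lambda^{-m}P_s(\mu s+\lambda\eta)$ is thus bounded by $3^m$ on $[0,1]$, and its coefficients are bounded by a constant depending only on $m$. It follows that, uniformly for bounded $\xi$,
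\begin{equation}
P_s(\mu s+\xi)=\xi^m+O(\lambda)=\xi^m+o(s)\quad\text{as }s\downarrow0.\label{expand}
\end{equation}

\emph{Step 3: the contradiction.} Let $\kappa:=a-b-\mu>0$. Taking $\xi=b+\kappa s$ in (\ref{expand}) and using (\ref{limit}), we obtain
\[
b^m\geq b^m+mb^{m-1}\kappa s+o(s).
\]
Since $m-1$ is even, this forces $b=0$. But then $a>0$, and (\ref{limit}) gives $P_s(sa)\leq0\leq P_s(0)$. For $s>0$, this contradicts the strict monotonicity of $P_s$.
\end{dem}

For $f:\R^n\to\R$ and odd $m\geq3$, let $Z_m$ be the set of points $x$ for which there is a quasi-convex function $g$ of class $C^m$ such that
\[
g\leq f,\qquad g(x)=f(x),\qquad g\text{ has order }m\text{ at }x.
\]
The next proposition is the main estimate of the paper. Its proof uses Minty's change of variables for monotone operators \cite{Mi}, and the fact that $h\mapsto h^{1/m}$ is far from additive. A related observation is used in \cite[Lemma 3.3]{AFG} to place critical points with an odd leading term on Lipschitz graphs. That yields the exponent $m$, whereas we need $2m$.

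\begin{prop}\label{odd}
For every $d>n-1$, the set $Z_m$ is a countable union of sets of type $(d,2m)$.
\end{prop}

\begin{dem}
Let $N>6$ be an integer, to be chosen at the end, and put $\varepsilon:=N^{-2}$. For each $x\in Z_m$, choose a function $g$ as above. Since $m$ is odd, $g(x)>\inf g$. Let $u_x$ be the vector in (\ref{taylor}), and put $e_x:=u_x/|u_x|$. The map $h\mapsto h^{1/m}+\frac\varepsilon2|h|^{1/m}$ is increasing and $g\leq f$. Hence Lemma \ref{ridge} provides $\delta_x>0$ such that
\[
\langle u_x,y-x\rangle\leq(f(y)-f(x))^{1/m}+\tfrac\varepsilon2|f(y)-f(x)|^{1/m}
\quad\text{for }|y-x|\leq\delta_x.
\]
We split $Z_m$ into countably many sets $A$, each with a number $a>0$, such that $f$ is bounded on $A$ and
\[
\diam A\leq\delta_x,\qquad1-\varepsilon/2\leq a/|u_x|\leq1\qquad\text{for all }x\in A.
\]
Fix such a set, and put $\tau(x,y):=a^{-1}(f(y)-f(x))^{1/m}=-\tau(y,x)$. Dividing the previous inequality by $|u_x|$, and then exchanging $x$ and $y$, we get
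\begin{equation}
\langle e_x,y-x\rangle-\varepsilon|\tau(x,y)|\leq\tau(x,y)\leq\langle e_y,y-x\rangle+\varepsilon|\tau(x,y)|
\quad\text{for all }x,y\in A.\label{two}
\end{equation}
Call a subset of $A$ \emph{$\rho$-small} if any two of its points satisfy
\[
|y-x|\leq\rho,\qquad|e_y-e_x|\leq\rho,\qquad|\tau(x,y)|\leq\rho^2.
\]
We claim that, for $0<\rho\leq1/N$, every $\rho$-small set $A'$ is a union of at most $2C_nN^{n-1}$ sets that are $(6\rho/N)$-small, where $C_n$ depends only on $n$. To prove this, write $\sigma:=\rho/N$ and $\Phi(x):=x+e_x$.

\emph{Step 1: $\Phi(A')$ is thin.} Fix $x_0\in A'$. For $x\in A'$, relation (\ref{two}) gives $\langle e_{x_0},x-x_0\rangle\leq2\rho^2$ and $\langle e_x,x-x_0\rangle\geq-2\rho^2$. These two scalar products differ by at most $\rho^2$. Thus
\[
|\langle e_{x_0},x-x_0\rangle|\leq3\rho^2,\qquad
|\langle e_{x_0},e_x-e_{x_0}\rangle|=\tfrac12|e_x-e_{x_0}|^2\leq\tfrac12\rho^2.
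\]
So $\Phi(A')$ lies in a box with $n-1$ sides of length $4\rho=4N\sigma$ and one side of length $7\rho^2\leq7\sigma$. Consequently, $A'$ is a union of at most $C_nN^{n-1}$ sets $A''$ with $\diam\Phi(A'')\leq\sigma$.

\emph{Step 2: $\tau$ is almost additive on each $A''$.} For $x,y\in A''$, relation (\ref{two}) gives $\langle e_y-e_x,y-x\rangle\geq-2\varepsilon\rho^2=-2\sigma^2$. Hence
\begin{equation}
|y-x|^2+|e_y-e_x|^2=|\Phi(y)-\Phi(x)|^2-2\langle e_y-e_x,y-x\rangle\leq5\sigma^2.\label{minty}
\end{equation}
Let $e$ be one of the vectors $e_x$, $x\in A''$. By (\ref{two}) and (\ref{minty}),
\begin{equation}
|\tau(x,y)-\langle e,y-x\rangle|\leq6\sigma^2\quad\text{for all }x,y\in A''.\label{add}
\end{equation}

\emph{Step 3: each $A''$ splits into two small sets.} Take $x,y,z\in A''$ with $f(x)\leq f(y)\leq f(z)$, and put $p:=\tau(x,y)\geq0$ and $q:=\tau(y,z)\geq0$. Then
\[
\tau(x,z)=(p^m+q^m)^{1/m}\leq(p^2+q^2)^{1/2}\leq\max\{p,q\}+\tfrac12\min\{p,q\}.
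\]
On the other hand, (\ref{add}) gives $p+q\leq\tau(x,z)+18\sigma^2$. Therefore $\min\{p,q\}\leq36\sigma^2$.

Let $A_1$ consist of those $y\in A''$ such that $\tau(x,y)\leq36\sigma^2$ for all $x\in A''$, and let $A_2:=A''\setminus A_1$. By the inequality just proved, each $y\in A_2$ satisfies $\tau(y,z)\leq36\sigma^2$ for all $z\in A''$. Together with (\ref{minty}), this shows that $A_1$ and $A_2$ are $6\sigma$-small. The claim follows.

Since $d>n-1$, we can choose $N$ with $2C_nN^{n-1}\leq(N/6)^d$. The set $A$ is a union of a finite number $M$ of $(1/N)$-small sets. Applying the claim $j$ times, we write $A$ as a union of at most $M(N/6)^{jd}$ sets that are $(6/N)^j$-small. The values of $f$ on a $\rho$-small set differ by at most $a^m\rho^{2m}$. Given $\rho\in(0,1]$, we take the least $j$ with $(6/N)^j\leq\rho$, and conclude that $A$ is of type $(d,2m)$.
\end{dem}

It remains to treat the points where $f$ is flat from below. For $r\geq1$, put
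\[
Y_r:=\Big\{x\in\R^n:\liminf_{y\to x}\frac{f(y)-f(x)}{|y-x|^r}>-\infty\Big\}.
\]
We count these points by packing caps into outer parallel bodies. The passage to a parallel body is a classical device in the approximation of convex sets; see \cite{Du}.

\begin{lem}\label{flat}
If $f:\R^n\to\R$ is continuous and quasi-convex, then $Y_r$ is a countable union of sets of type $(n+1,2r)$.
\end{lem}

\begin{dem}
The set $Y_r$ is covered by countably many sets of the form
\[
A:=\{x\in D:f(y)\geq f(x)-M|y-x|^r\text{ for all }y\in D\},
\]
where $D$ is a closed ball and $M>0$. Fix $\rho\in(0,1]$ and put $h:=M\rho^{2r}$. For $j\in\mathbb{Z}$, define
\[
K_j:=D\cap[f\leq jh],\qquad A_j:=\{x\in A:jh\leq f(x)<(j+1)h\}.
\]
Every $x\in A_j$ is at distance at least $\rho^2$ from the compact convex set $K_{j-1}$. Let $e(x)$ be the gradient at $x$ of the distance function to $K_{j-1}$, or a fixed unit vector if $K_{j-1}=\emptyset$. Then $|e(x)|=1$, and convexity of the distance function gives
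\[
\langle e(x),y-x\rangle\leq-\rho^2\quad(y\in K_{j-1}),\qquad
\langle e(x)-e(x'),x-x'\rangle\geq0\quad(x'\in A_j).
\]
Consider the cap $C(x):=\{x+v:|v|\leq1,\ \langle e(x),v\rangle>1-\rho^2\}$. It has height $\rho^2$ and base radius at least $\rho$, so its volume is at least $\kappa_n\rho^{n+1}$, with $\kappa_n>0$. By the first inequality above,
\[
C(x)\subset(K_{j+1}+B)\setminus(K_{j-1}+B).
\]
The cap lies within distance $\sqrt2\rho$ of $x+e(x)$, and the second inequality gives $|x+e(x)-x'-e(x')|\geq|x-x'|$. Hence the caps attached to a $3\rho$-separated subset of $A_j$ are disjoint. Taking a maximal such subset, we cover $A_j$ by at most
\[
\kappa_n^{-1}\rho^{-n-1}\big(\vol(K_{j+1}+B)-\vol(K_{j-1}+B)\big)
\]
balls of radius $3\rho$. The sum of these numbers over $j$ is at most $2\kappa_n^{-1}\rho^{-n-1}\vol(D+B)$. Since $\diam f(A_j)\leq M\rho^{2r}$, the set $A$ is of type $(n+1,2r)$.
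\end{dem}

\section{Normal cone to almost every sublevel set\label{sec4}}

Let the family $\{f_t,\ t\in T\}$ satisfy (H). Let $k\in\{1,2,\dots,\infty\}$, and assume that each $f_t$ is of class $C^{2k-1}$. At points $x$ with $f(x)=c$, we study the formula
\begin{equation}
\Nc_{[f\leq c]}(x)=\cone\{\nabla^{[k]}f_t(x):t\in T(x)\},\label{formula}
\end{equation}
which is (\ref{basic}) when $k=1$. We define the singular sets and the set of singular levels by
\[
\Sigma_k(c):=\{x\in[f=c]:\text{(\ref{formula}) fails at }x\},\qquad
E_k:=\{c\in\R:\Sigma_k(c)\neq\emptyset\}.
\]
We also let $\Gamma_k$ be the set of points $x$ with $f(x)>\inf f$ for which some $t\in T(x)$ satisfies $D^if_t(x)=0$ for all integers $1\leq i<2k$.

We first show that the formula holds outside $\Gamma_k$. No continuity of the derivatives with respect to $t$ is needed.

\begin{prop}\label{point}
For every $c>\inf f$, we have $\Sigma_k(c)\subset\Gamma_k$.
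\end{prop}

\begin{dem}
Let $f(x)=c$ and $x\notin\Gamma_k$, and choose $x_0$ with $f(x_0)<c$. Lemma \ref{lead} applies to each $f_t$ with $t\in T(x)$. It shows that $\nabla^{[k]}f_t(x)$ is a positive multiple of the vector $u$ in (\ref{taylor}). Let $e_t$ be the corresponding unit vector, and put $U:=\{e_t:t\in T(x)\}$. By (\ref{half}),
\begin{equation}
e_t\in\Nc_{[f\leq c]}(x)\quad\text{and}\quad\langle e_t,x_0-x\rangle<0\qquad\text{for all }t\in T(x).\label{mf}
\end{equation}

Let $x^*\in\Nc_{[f\leq c]}(x)$, and let $v$ satisfy $\langle e_t,v\rangle<0$ for all $t\in T(x)$. For every $t\in T$ there is $\lambda_t>0$ with $f_t(x+\lambda_tv)<c$. This follows from (\ref{taylor}) if $t$ is active, and from continuity otherwise. The sets $\{s\in T:f_s(x+\lambda_tv)<c\}$ are open, so finitely many of them cover $T$. Let $\lambda$ be the least of the corresponding numbers $\lambda_t$. Since $f_s(x)\leq c$, quasi-convexity gives $f_s(x+\lambda v)\leq c$ for all $s\in T$. Hence $\langle x^*,v\rangle\leq0$.

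If we only have $\langle e_t,v\rangle\leq0$ on $T(x)$, we apply this to $v+\eta(x_0-x)$ and let $\eta\downarrow0$, reaching the same conclusion. By the bipolar theorem and (\ref{mf}),
\begin{equation}
\Nc_{[f\leq c]}(x)=\cl(\cone U).\label{closed}
\end{equation}

It remains to remove the closure. Suppose that $e_{t_i}\to e$, and let $t\in T(x)$ be a cluster point of $(t_i)$. If $\langle e_t,v\rangle<0$, then $f_t(x+\lambda v)<c$ for some $\lambda>0$. The same holds for $f_{t_i}$ for infinitely many $i$, so (\ref{half}) gives $\langle e,v\rangle\leq0$. Since $e$ and $e_t$ are unit vectors, this implies $e=e_t$. Thus $U$ is compact. By (\ref{mf}), the compact set $\co U$ does not contain $\theta$, and so $\cone U$ is closed.
\end{dem}

We can now prove the first main result.

\begin{theo}\label{main}
Let $f_t:\R^n\to\R$, $t\in T$, satisfy \textup{(H)}, and let $k\geq1$ be an integer.

$(i)$ If each $f_t$ is of class $C^{2k+2}$, then
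\[
\dim_H\Sigma_k(c)\leq n-4k-3\quad\text{for almost every }c\in\R,
\]
and the same bound holds for $\Gamma_k\cap[f=c]$. In particular, if $n\leq4k+2$, then for almost every $c$ formula \textup{(\ref{formula})} holds at every point of $[f=c]$.

$(ii)$ If each $f_t$ is of class $C^\infty$, then
\[
\dim_HE_k\leq\frac{n-1}{4k+2}\quad\text{and}\quad\dim_HE_\infty=0.
\]
\end{theo}

\begin{dem}
The single level $c=\inf f$ affects neither assertion. By Proposition \ref{point}, it is therefore enough to estimate $\Gamma_k$ and $\Gamma_\infty$. Note that Lemma \ref{flat} applies to $f$, by Lemma \ref{cont}.

$(i)$ Let $x\in\Gamma_k$, and let $t\in T(x)$ be as in the definition of this set. By Lemma \ref{lead}, the function $f_t$ cannot have order $2k$ at $x$. So either it has order $2k+1$ there, or
\[
f(y)-f(x)\geq f_t(y)-f_t(x)=O(|y-x|^{2k+2})\quad\text{as }y\to x.
\]
Hence $\Gamma_k\subset Z_{2k+1}\cup Y_{2k+2}$. By Lemmas \ref{flat} and \ref{slice}, for almost every $c$,
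\[
\dim_H(Y_{2k+2}\cap[f=c])\leq n+1-(4k+4)=n-4k-3.
\]
By Proposition \ref{odd} and Lemma \ref{slice}, for almost every $c$ and all integers $j\geq2$,
\[
\dim_H(Z_{2k+1}\cap[f=c])\leq n-1+\tfrac1j-(4k+2).
\]
Letting $j\to\infty$ gives the required bound. If $n\leq4k+2$, both right-hand sides are negative, and both sets are empty.

$(ii)$ Put $Y_\infty:=\bigcap_{r\geq1}Y_r$. The same reasoning gives
\[
\Gamma_\infty\subset Y_\infty,\qquad\Gamma_k\subset Y_\infty\cup\bigcup_{j\geq k}Z_{2j+1}.
\]
By Lemmas \ref{flat} and \ref{slice}, $\dim_Hf(Y_\infty)\leq(n+1)/(2r)$ for every $r$, so this dimension is zero. By Proposition \ref{odd} and Lemma \ref{slice}, $\dim_Hf(Z_{2j+1})\leq(n-1)/(4j+2)$. Both estimates follow.
\end{dem}

\begin{rem}\label{order}
$(i)$ For $n\leq6$ and $C^4$ data, Theorem \ref{main} and (\ref{mf}) show that the Mangasarian--Fromovitz condition holds throughout $[f\leq c]$ for almost every $c$.

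$(ii)$ For $n\geq3$, the least $k$ with $n\leq4k+2$ is $\lfloor(n+1)/4\rfloor$. Formula (\ref{formula}) then involves derivatives of order at most $2\lfloor(n+1)/4\rfloor-1$, all taken at the nominal point.
\end{rem}

We state the next two corollaries for $k=1$. In the first, uniform bounds replace the topology on $T$.

\begin{cor}
Let $n\leq6$, and let $T$ be any nonempty set. Let $f_t:\R^n\to\R$, $t\in T$, be quasi-convex functions of class $C^5$ whose derivatives of orders $0,\dots,5$ are bounded on bounded sets, uniformly in $t$. Then, for almost every $c$ and every $x\in[f=c]$,
\[
\Nc_{[f\leq c]}(x)=\cone\Big(\bigcap_{\varepsilon>0}\cl\{\nabla f_t(x):f_t(x)\geq c-\varepsilon\}\Big).
\]
\end{cor}

\begin{dem}
By the Arzel\`a--Ascoli theorem, the family has compact closure for the topology of $C^4$ convergence on compact sets. This closure satisfies (H) and has the same supremum. The gradients of its active members at $x$ are exactly the points of the intersection above. Now apply Theorem \ref{main}.
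\end{dem}

In Banach spaces, the singular set of almost every level misses any prescribed affine subspace of dimension six.

\begin{cor}
Let $X$ be a Banach space, and let $f_t:X\to\R$, $t\in T$, be functions of class $C^4$ that satisfy \textup{(H)}. Let $L\subset X$ be an affine subspace of dimension at most $6$. Then, for almost every $c$ and every $x\in L\cap[f=c]$, the normal cone in $X^*$ is
\[
\Nc_{[f\leq c]}(x)=\cl^{w^*}\big(\cone\{Df_t(x):t\in T(x)\}\big).
\]
\end{cor}

\begin{dem}
Apply Theorem \ref{main} to the restrictions of the $f_t$ to $L$. For almost every $c$, each $x\in L\cap[f=c]$ satisfies $f(x)>\inf_Lf$ and $Df_t(x)\neq\theta$ for all $t\in T(x)$. Relations (\ref{taylor}) and (\ref{half}) then hold in $X$ with $m=1$ and $u=Df_t(x)$. The proof of (\ref{closed}) applies unchanged, with the weak$^*$ closure.
\end{dem}

We turn to optimality conditions for the programs
\[
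(\mathtt{P}_c)\qquad\inf_{f_t(x)\leq c,\ t\in T}f_0(x),
\]
posed in $\R^n$. For one fixed objective and Lipschitz data, Clarke's calmness argument \cite{Cl} yields multipliers for almost every right-hand side, but the exceptional set depends on the objective. In the next theorem it depends only on the constraints.

\begin{theo}\label{opt}
Assume that \textup{(H)} holds, that $n\leq4k+2$ for an integer $k\geq1$, and that each $f_t$ is of class $C^{2k+2}$. Let $c$ lie outside the null set $E_k$, and let $f_0:\R^n\to\R\cup\{+\infty\}$ be convex and finite at some point of $[f<c]$. Then a feasible point $x$ solves $(\mathtt{P}_c)$ if and only if there are $p\in\{0,\dots,n\}$, indices $t_1,\dots,t_p\in T$ and numbers $\lambda_1,\dots,\lambda_p>0$ such that
\[
f_{t_i}(x)=c\quad(i=1,\dots,p),\qquad
\theta\in\partial f_0(x)+\sum_{i=1}^p\lambda_i\nabla^{[k]}f_{t_i}(x).
\]
For any differentiable $f_0$, the same condition with $\nabla f_0(x)$ in place of $\partial f_0(x)$ holds at every local minimizer.
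\end{theo}

\begin{dem}
The set $[f<c]$ is open by Lemma \ref{cont}. By the Moreau--Rockafellar sum rule \cite[Theorem 23.8]{Ro}, the point $x$ is optimal if and only if $\theta\in\partial f_0(x)+\Nc_{[f\leq c]}(x)$. For differentiable $f_0$, local optimality implies $-\nabla f_0(x)\in\Nc_{[f\leq c]}(x)$. This cone is $\{\theta\}$ if $f(x)<c$, and is given by (\ref{formula}) if $f(x)=c$. Carath\'eodory's theorem for cones gives $p\leq n$.
\end{dem}

For $n\leq6$ and $k=1$, these are the ordinary KKT conditions.

\section{Normal cone to sublevel sets in the critical dimension\label{sec5}}

The second main result shows that the dimension bounds in Theorem \ref{main} are attained by polynomials. As in Whitney's example \cite{Wh}, the digits of a critical value are encoded in the position of a critical point. In the critical dimension, the digits placed along a paraboloid fall short of filling an interval by a logarithmic factor. We make up for this loss by placing a sparse set of digits in the transverse direction.

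\begin{theo}\label{sharp}
Let $k\geq1$ and $n\geq2$ be integers, and put $m:=2k+1$ and $T:=\{0,1\}^{\mathbb{N}}$. There are quasi-convex polynomials
\[
f_t(y):=c_t+\langle u_t,y-x_t\rangle^m,\qquad t\in T,
\]
with $(c_t,u_t,x_t)\in\R\times\R^n\times\R^n$ continuous in $t$, such that $\inf f=-\infty$ and the following hold.

$(i)$ If $n\geq4k+3$, then $\Sigma_k(c)$ contains an affine subspace of dimension $n-4k-3$ for every $c\in[0,1]$.

$(ii)$ If $n\leq4k+3$, then $\dim_HE_k=(n-1)/(4k+2)$.

\noindent Moreover, for every $t\in T$,
\begin{equation}
f(x_t)=c_t,\qquad T(x_t)=\{t\},\qquad\Nc_{[f\leq c_t]}(x_t)=\R_+u_t\neq\{\theta\},\label{ray}
\end{equation}
and in case $(i)$ the numbers $c_t$ fill $[0,1]$.
\end{theo}

\begin{dem}
Assume first that $n\leq2m+1=4k+3$. Put $d:=n-1$ and $\lambda:=2m/d\geq1$. For $t=(t_i)_{i\geq1}\in T$, define
\[
c_t:=\sum_{i\geq1}t_i2^{-\lambda i}.
\]
Let $V:=\{3mj^2:j\geq1\}$, and let $h_1<h_2<\cdots$ be the remaining positive integers. We split the digits of $t$ into
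\[
\eta_j(t):=t_{3mj^2}\quad(j\geq1),\qquad
\xi_b(t):=(t_{h_{d(b-1)+1}},\dots,t_{h_{db}})\in\{0,1\}^d\quad(b\geq1).
\]
Write $c_t=c_t'+c_t''$, where $c_t'$ collects the terms with $i\in V$.

\emph{Step 1: the transverse digits.} Put $\ell_j:=2^{-3\lambda j^2}$, so that $c_t'=\sum_j\eta_j(t)\ell_j^m$. The tails $\sigma_j:=\sum_{i>j}\ell_i$ satisfy
\begin{equation}
4\sigma_j\leq8\ell_{j+1}\leq64^{-j}\ell_j<\tfrac14\,3^{-j}\ell_j.\label{tail}
\end{equation}
Define
\[
a_t:=1+2\sum_{i\geq1}\eta_i(t)3^{-i},\qquad
\mu_j(t):=1+2\sum_{i<j}\eta_i(t)3^{-i}+\tfrac32\,3^{-j},\qquad
w_t:=\sum_{j\geq1}\frac{\eta_j(t)\ell_j}{\mu_j(t)}.
\]
Both $a_t$ and $\mu_j(t)$ lie in $[1,2]$. Suppose that the sequences $\eta(s)$ and $\eta(t)$ first differ at $j$, with $\eta_j(s)=0$ and $\eta_j(t)=1$. Writing $\mu:=\mu_j(s)=\mu_j(t)$, we have
\[
a_s\leq\mu-\tfrac12\,3^{-j},\qquad a_t\geq\mu+\tfrac12\,3^{-j},\qquad|w_t-w_s-\ell_j/\mu|\leq\sigma_j.
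\]
By (\ref{root}), we also have $|(c_t'-c_s')^{1/m}-\ell_j|\leq2\sigma_j$. Hence (\ref{tail}) gives
\begin{align*}
a_s(w_t-w_s)&\leq\ell_j-\tfrac14\,3^{-j}\ell_j+2\sigma_j<(c_t'-c_s')^{1/m},\\
a_t(w_t-w_s)&\geq\ell_j+\tfrac14\,3^{-j}\ell_j-2\sigma_j>(c_t'-c_s')^{1/m}.
\end{align*}
After a change of sign, the second line reads $a_t(w_s-w_t)<(c_s'-c_t')^{1/m}$. Therefore
\begin{equation}
a_s(w_t-w_s)\leq(c_t'-c_s')^{1/m}\quad\text{for all }s,t\in T,\label{vert}
\end{equation}
with strict inequality whenever $\eta(s)\neq\eta(t)$.

\emph{Step 2: the tangential digits.} Put $R_b:=2^{-b}(1+1/b)$ and
\[
z_t:=\Lambda\sum_{b\geq1}(R_b-R_{b+1})\xi_b(t)\in\R^d,
\]
where $\Lambda>0$ is chosen below. Suppose that $\xi(s)$ and $\xi(t)$ first differ at $b$. Looking at a coordinate in which $\xi_b(s)$ and $\xi_b(t)$ differ, we find
\[
|z_t-z_s|\geq\Lambda(R_b-2R_{b+1})=\frac{\Lambda2^{-b}}{b(b+1)}.
\]
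For every $i$ we have $h_i\geq i+\#(V\cap[1,i])\geq i+\sqrt{i/(3m)}-1$. We take $i:=d(b-1)+1\geq b$, and get
\[
\lambda h_i\geq2m(b-1)+\sqrt{b/(3m)}.
\]
Since $|c_t''-c_s''|\leq2\cdot2^{-\lambda h_i}$, it follows that
\[
2|c_t''-c_s''|^{1/m}\leq16\cdot4^{-b}\,2^{-\gamma\sqrt b},\qquad\text{where }\gamma:=\frac1{m\sqrt{3m}}.
\]
Choose $\Lambda$ with $\Lambda^2>16\sup_{b\geq1}b^2(b+1)^22^{-\gamma\sqrt b}$; this supremum is finite. Then
\begin{equation}
2|c_t''-c_s''|^{1/m}\leq|z_t-z_s|^2\quad\text{for all }s,t\in T,\label{hor}
\end{equation}
with strict inequality whenever $\xi(s)\neq\xi(t)$.

\emph{Step 3: the family.} In $\R^n=\R^d\times\R$, put
\[
x_t:=(z_t,\ w_t-|z_t|^2),\qquad u_t:=a_t(2z_t,1).
\]
All the series above converge uniformly, so $(c_t,u_t,x_t)$ is continuous in $t$. Each $f_t$ is an increasing function of a linear form, hence quasi-convex. Thus (H) holds. The last coordinate of $u_t$ is at least $1$, so $f(\theta,-r)\to-\infty$ as $r\to+\infty$.

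For $s\neq t$, relations (\ref{vert}), (\ref{hor}) and (\ref{root}), together with $a_s\geq1$, give
\begin{align*}
\langle u_s,x_t-x_s\rangle&=a_s(w_t-w_s)-a_s|z_t-z_s|^2\\
&<(c_t'-c_s')^{1/m}-2|c_t''-c_s''|^{1/m}\leq(c_t-c_s)^{1/m}.
\end{align*}
This says that $f_s(x_t)<c_t=f_t(x_t)$, which proves the first two relations in (\ref{ray}). The third follows from Proposition \ref{point}, applied with $k+1$ in place of $k$. Since $\nabla^{[k]}f_t(x_t)=\theta$, we conclude that $x_t\in\Sigma_k(c_t)$ for every $t\in T$.

If $n=4k+3$, then $\lambda=1$ and $\{c_t:t\in T\}=[0,1]$. If $n<4k+3$, this set is a Cantor set made of two disjoint copies of itself with ratio $2^{-\lambda}$, so its dimension is $1/\lambda=(n-1)/(4k+2)$. With Theorem \ref{main}$(ii)$, this proves $(ii)$, as well as $(i)$ for $n=4k+3$.

Finally, for $n>4k+3$, we regard the polynomials constructed on $\R^{4k+3}$ as functions on $\R^{4k+3}\times\R^{n-4k-3}$ that do not depend on the second variable. Then $\{x_t\}\times\R^{n-4k-3}\subset\Sigma_k(c_t)$, and (\ref{ray}) holds for $(x_t,\theta)$ and $(u_t,\theta)$.
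\end{dem}

The case $k=1$ shows that the KKT form of Theorem \ref{opt} does not extend to dimension seven.

\begin{cor}
There is a compact family of quasi-convex cubic polynomials on $\R^7$ with the following property. For every $c\in[0,1]$, Slater's condition holds, and yet there is a strongly convex quadratic function $f_0$ such that the KKT conditions fail at the unique solution of $(\mathtt{P}_c)$.
\end{cor}

\begin{dem}
Take $k=1$ and $n=7$ in Theorem \ref{sharp}. Choose $t$ with $c_t=c$, and put $f_0(y):=|y-x_t-u_t|^2$. By (\ref{ray}), the solution of $(\mathtt{P}_c)$ is $x_t$. The only active gradient there is $\theta$, while $\nabla f_0(x_t)=-2u_t\neq\theta$.
\end{dem}

\begin{rem}
$(i)$ The obstruction is not specific to formula (\ref{formula}). Let $n\geq4k+3$, and compare the family of Theorem \ref{sharp} at $x_t$ with the reflected family $y\mapsto f_s(-y)$, $s\in T$, at $-x_t$. In both cases a single function is active, its value is $c_t$, and its derivatives of orders $1,\dots,2k$ vanish. The normal cones are the opposite rays $\R_+u_t$ and $-\R_+u_t$. Hence, at every level in $[0,1]$, the derivatives of the active functions up to order $2k$ do not determine the normal cone. For $n\geq7$, the choice $k=\lfloor(n+1)/4\rfloor-1$ shows that the order in Remark \ref{order}$(ii)$ cannot be lowered.

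$(ii)$ One may use the index set $[0,1]$ instead. Identify $T$ with the ternary Cantor set, and extend $(c_t,u_t,x_t)$ affinely across its gaps. Then subtract from $f_t$ the constant
\[
\operatorname{dist}(t,T)+\max_{s\in T}\,\max\{f_t(x_s)-c_s,\,0\}.
\]
This constant is continuous in $t$ and vanishes on $T$, and the added constraints are inactive at all the points $x_s$, $s\in T$.
\end{rem}

\section{Conclusion\label{sec6}}

For compactly indexed families of smooth quasi-convex functions on $\R^n$, nearby points are not needed at almost every level: the normal cone at each point of the level is generated by explicit derivatives of the active functions at that point. The order required depends on the dimension. Gradients suffice for $n\leq6$, third derivatives for $n\leq10$, fifth derivatives for $n\leq14$, and so on. Polynomial families show that each of these thresholds is exact.

In particular, for $n\leq6$ and almost every right-hand side, the KKT conditions hold for all objectives at once, and this fails from dimension seven on. These results concern smooth data and typical levels. At a prescribed level, or for data that are only lower semicontinuous, the formulas of \cite{CCH} remain the available description.

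\begin{thebibliography}{99}

\bibitem{AOPT}\textsc{Ahmadi, A. A., Olshevsky, A., Parrilo, P. A., Tsitsiklis, J. N.,} NP-hardness of deciding convexity of quartic polynomials and related problems. Math. Program. 137 (2013) 453--476.

\bibitem{AE}\textsc{Arrow, K. J., Enthoven, A. C.,} Quasi-concave programming. Econometrica 29 (1961) 779--800.

\bibitem{AFG}\textsc{Azagra, D., Ferrera, J., G\'omez-Gil, J.,} Nonsmooth Morse--Sard theorems. Nonlinear Anal. 160 (2017) 53--69. Numbering as in arXiv:1605.01513.

\bibitem{BDD}\textsc{Barbet, L., Dambrine, M., Daniilidis, A.,} The Morse--Sard theorem for Clarke critical values. Adv. Math. 242 (2013) 217--227.

\bibitem{BDDR}\textsc{Barbet, L., Dambrine, M., Daniilidis, A., Rifford, L.,} Sard theorems for Lipschitz functions and applications in optimization. Israel J. Math. 212 (2016) 757--790.

\bibitem{BHP}\textsc{Bolte, J., Hochart, A., Pauwels, E.,} Qualification conditions in semialgebraic programming. SIAM J. Optim. 28 (2018) 1867--1891.

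\bibitem{CT}\textsc{Cabot, A., Thibault, L.,} Sequential formulae for the normal cone to sublevel sets. Trans. Amer. Math. Soc. 366 (2014) 6591--6628.

\bibitem{CCH}\textsc{Caro, S., Correa, R., Hantoute, A.,} Normal cones to sublevel sets of convex and quasi-convex supremum functions. arXiv:2602.10342 (2026).

\bibitem{Cl}\textsc{Clarke, F. H.,} A new approach to Lagrange multipliers. Math. Oper. Res. 1 (1976) 165--174.

\bibitem{Du}\textsc{Dudley, R. M.,} Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10 (1974) 227--236.

\bibitem{FKR}\textsc{Ferone, A., Korobkov, M. V., Roviello, A.,} On some universal Morse--Sard type theorem. arXiv:1706.05266 (2017).

\bibitem{HS}\textsc{Hantoute, A., Svensson, A.,} A general representation of $\delta$-normal sets to sublevels of convex functions. Set-Valued Var. Anal. 25 (2017) 651--678.

\bibitem{Mi}\textsc{Minty, G. J.,} Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29 (1962) 341--346.

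\bibitem{Ro}\textsc{Rockafellar, R. T.,} \emph{Convex Analysis}. Princeton University Press, Princeton, N. J. (1970).

\bibitem{SR}\textsc{Spingarn, J. E., Rockafellar, R. T.,} The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. 4 (1979) 425--430.

\bibitem{Wh}\textsc{Whitney, H.,} A function not constant on a connected set of critical points. Duke Math. J. 1 (1935) 514--517.

\end{thebibliography}

\end{document}
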